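\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tab}{tab}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wg}{Wg}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Moments of Random Quantum Marginals via Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matsumoto and McSwiggen expressed the mixed moments of the entries of the partial traces of a uniform random Hermitian matrix with fixed spectrum in terms of the unitary Weingarten function. We give a short proof of their formula, valid in all finite dimensions and for moments of all orders. The Haar average is found by extracting one coefficient from a commutation relation and taking a trace. Neither the Weingarten integration formula, nor Schur--Weyl duality, nor the character theory of the unitary group is assumed. Two textbook facts on representations of the symmetric group are used, only to interpret the character sum that defines the Weingarten function. The companion formulae for several distinguishable particles, for bosons and for fermions follow as well.
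\end{abstract}

\maketitle

\section{Introduction}

An observer with access to one particle of a quantum system sees only a part of its state. For two particles with Hilbert spaces $\bC^m$ and $\bC^n$, the state is a Hermitian operator $H$ on $\bC^m\otimes\bC^n$, and what can be seen of each particle alone is recorded by the partial traces, or \emph{marginals}, $\pi_1(H)$ and $\pi_2(H)$. Klyachko \cite{Klyachko} determined which pairs of marginals can occur when the spectrum of $H$ is prescribed. If $H$ is drawn uniformly at random among the operators with that spectrum, one can go on to ask how the pair is distributed.

Christandl, Doran, Kousidis and Walter \cite{CDKW} studied this question by means of symplectic geometry, and Collins and McSwiggen \cite{CM} by means of Fourier analysis. Matsumoto and McSwiggen \cite{MM} answered it with a formula for every mixed moment of the entries of $\pi_1(H)$ and $\pi_2(H)$. The purpose of this paper is to give a simpler proof of that formula, which is Theorem 2.3 in \cite{MM} and Theorem \ref{thm:main} below.

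The original proof has two stages. The first is to quote a formula of Collins, Matsumoto and Saad \cite[Theorem 3.1]{CMS} for the moments of the entries of $H$. The second is to sum over the traced indices, with a separate analysis for each of three kinds of cycles. Most of the depth lies in the first stage. It rests on the Weingarten integration formula \cite{Collins, CS}, which in turn rests on Schur--Weyl duality. The streamlined treatments of Zinn-Justin \cite{ZJ} and Procesi \cite{Procesi} also start from this duality, as does the recent formalization by Lee and Teng \cite{LT}. The derivation of Novaes \cite{Novaes} uses instead Frobenius's character formula and the orthogonality of Schur functions as irreducible characters of the unitary group.

Our proof replaces this machinery by a few lines of linear algebra. Put $N=mn$. The operator $T=\bE[H^{\otimes d}]$ commutes with $X^{\otimes d}$ for every $N\times N$ matrix $X$. Extracting one coefficient from this relation and taking a trace gives
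\begin{equation}\label{eq:intro}
T\,\sum_{\tau\in\fS_d}\Tr(P_\tau^{-1})\,P_\tau=\sum_{\tau\in\fS_d}\Tr(P_\tau^{-1}T)\,P_\tau,
\end{equation}
where $P_\tau$ permutes the tensor factors. The traces on the right are products of power sums of the given eigenvalues, and the Weingarten function inverts the sum on the left. Thus \eqref{eq:intro} computes $T$, with no need to know beforehand that $T$ is a combination of permutations. The second stage then amounts to deleting identity matrices from traces of products. The same argument covers $d\le N$ and $d>N$.

\begin{remark}
Several of the ingredients are known.
\begin{itemize}
\item Identity \eqref{eq:intro} appears in the work of Collins and \'Sniady \cite[Proposition 2.3]{CS}, who deduce it from Schur--Weyl duality. Passing from unitary to arbitrary matrices is standard, and polarization is the usual first step in proving that duality (see \cite[Lemma 6.23]{FH}). The simplification here is to follow polarization by a trace, in place of the double commutant theorem, and so to reach \eqref{eq:intro} directly. We know of no earlier source for this step.
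\item The eigenvalue computation in Lemma \ref{lem:inverse} is classical \cite{Jucys, Murphy}, and was applied to the Weingarten function by Novak \cite{Novak} and Zinn-Justin \cite{ZJ}. We prove it by the usual cancellation for Young symmetrizers, so that no form of Schur--Weyl duality enters through a citation.
\item Writing $\Tr(P_\sigma(X_1\otimes\cdots\otimes X_d))$ as a product over cycles and factoring it over subsystems is a familiar device. Gadhave et al.\ \cite[\S2]{Gadhave} use it, together with the Weingarten formula, for tracial moments of marginals of random projections.
\end{itemize}
\end{remark}

\subsection{Organization of the paper}
Section \ref{sec:dist} contains the whole proof for two distinguishable particles (Theorem \ref{thm:main}), followed by the extension to any number of them (Theorem \ref{thm:multi}). In \S\ref{sec:bf} we recover the moment formulae for bosons and fermions (Theorem \ref{thm:bf}). The asymptotic applications in \cite[\S4]{MM} are not treated here.

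\section{Distinguishable particles}\label{sec:dist}

\subsection{The problem for two particles}\label{subsec:problem}

Write $[N]=\{1,\dots,N\}$. Given $\lambda\in\bR^N$ and a Haar-distributed $U\in\mathrm{U}(N)$, put
\begin{equation}\label{eq:H}
H=U\diag(\lambda)U^\dagger.
\end{equation}
When $N=mn$, we identify $\bC^N$ with $\bC^m\otimes\bC^n$ and use double indices. In terms of the matrix units $E_{ab}=e_ae_b^\dagger$, the marginals of $H$ have entries
\begin{equation}\label{eq:marginals}
\begin{aligned}
\pi_1(H)_{i,k}&=\sum_{j=1}^nH_{ij,kj}=\Tr\big(H(E_{ki}\otimes I_n)\big),\\
\pi_2(H)_{j,l}&=\sum_{i=1}^mH_{ij,il}=\Tr\big(H(I_m\otimes E_{lj})\big).
\end{aligned}
\end{equation}
The problem is to find the expectation of an arbitrary product of these entries.

\subsection{Notation for permutations}\label{subsec:notation}

For $\sigma$ in the symmetric group $\fS_d$, let $\kappa(\sigma)$ be its number of cycles, fixed points included. With $\delta$ denoting the Kronecker delta, put
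\[
\delta_\sigma(\bm a,\bm b)=\prod_{r=1}^d\delta(a_{\sigma(r)},b_r).
\]
For square matrices $X_1,\dots,X_d$ of a common size, put
\[
\Tr_\sigma(X_1,\dots,X_d)=\prod_{(r_1\,r_2\,\cdots\,r_h)}\Tr(X_{r_h}\cdots X_{r_2}X_{r_1}),
\]
with one factor for each cycle of $\sigma$. We write $\Tr_\sigma(\lambda)$ when every $X_r$ equals $\diag(\lambda)$. The group $\fS_0$ is trivial, and empty products equal $1$.

The space $(\bC^N)^{\otimes d}$ has the orthonormal basis $e_{\bm a}=e_{a_1}\otimes\cdots\otimes e_{a_d}$, $\bm a\in[N]^d$. The group $\fS_d$ acts on it by permuting the factors, through the matrices $P_\sigma$ with entries $(P_\sigma)_{\bm a,\bm b}=\delta_\sigma(\bm a,\bm b)$. Multiplying matrices along each cycle gives
\begin{equation}\label{eq:cycles}
\Tr\big(P_\sigma(X_1\otimes\cdots\otimes X_d)\big)=\sum_{\bm a\in[N]^d}\prod_{r=1}^d(X_r)_{a_{\sigma(r)},a_r}=\Tr_\sigma(X_1,\dots,X_d).
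\end{equation}
In particular $\Tr P_\sigma=N^{\kappa(\sigma)}$, and
\begin{equation}\label{eq:units}
\Tr_\sigma(E_{b_1a_1},\dots,E_{b_da_d})=\delta_\sigma(\bm a,\bm b).
\end{equation}

Finally, when $d=p+q$, divide $[d]$ into the blocks $D_1=\{1,\dots,p\}$ and $D_2=\{p+1,\dots,p+q\}$. As in \cite{MM}, let $\kappa_s(\sigma)$ count the cycles of $\sigma$ that are disjoint from $D_s$. Let $\pr_s(\sigma)\in\fS_{|D_s|}$ be the permutation left when all letters outside $D_s$ are deleted from the cycles of $\sigma$ and the letters of $D_s$ are renumbered in increasing order.

\subsection{Weingarten calculus by polarization}\label{subsec:Wg}

In this subsection $N,d\ge1$ are arbitrary and $H$ is given by \eqref{eq:H}. Set
\[
T=\bE[H^{\otimes d}],\qquad G=\sum_{\tau\in\fS_d}N^{\kappa(\tau)}P_\tau.
\]
All of the integration takes place in the following lemma.

\begin{lem}\label{lem:key}
We have $TG=\sum_{\tau\in\fS_d}\Tr_\tau(\lambda)\,P_\tau$.
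\end{lem}

\begin{proof}
By invariance of Haar measure, $F(X)=TX^{\otimes d}-X^{\otimes d}T$ vanishes for unitary $X$. It therefore vanishes for all $X$. Indeed, an invertible $X$ has a polar decomposition $We^K$ with $W$ unitary and $K$ Hermitian, and the entire function $z\mapsto F(We^{zK})$ is zero on the imaginary axis, hence at $z=1$. Singular $X$ follow by continuity.

Now fix $\bm a,\bm b\in[N]^d$ and take $X=\sum_rt_rE_{a_rb_r}$. The coefficient of $t_1\cdots t_d$ in $X^{\otimes d}$ is the sum of the tensor products of these $d$ matrix units in all orders, namely $\sum_\tau P_\tau e_{\bm a}e_{\bm b}^\dagger P_\tau^{-1}$. So $T$ commutes with this operator. Applying the two products to the vector $e_{\bm b}$, we get
\[
\sum_\tau\big(e_{\bm b}^\dagger P_\tau^{-1}e_{\bm b}\big)\,TP_\tau e_{\bm a}=\sum_\tau\big(e_{\bm b}^\dagger P_\tau^{-1}Te_{\bm b}\big)\,P_\tau e_{\bm a}.
\]
Sum over $\bm b$. The scalars on the left add up to $\Tr(P_\tau^{-1})=N^{\kappa(\tau)}$. Those on the right add up to $\bE\Tr(P_\tau^{-1}H^{\otimes d})$, which equals $\Tr_\tau(\lambda)$ by \eqref{eq:cycles}, because $H$ has spectrum $\lambda$. Since $\bm a$ is arbitrary, the lemma follows.
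\end{proof}

It remains to divide by $G$. For a partition $\mu\vdash d$, let $\chi^\mu$ be the corresponding irreducible character of $\fS_d$. Let $C_\mu(N)=\prod_{(u,v)\in\mu}(N+v-u)$, where $(u,v)$ denotes the box in row $u$ and column $v$ of the Young diagram. The \emph{Weingarten function} is defined by
\begin{equation}\label{eq:Wg}
\Wg_N(\rho)=\frac1{d!}\sum_{\substack{\mu\vdash d\\ C_\mu(N)\ne0}}\frac{\chi^\mu(\id)\,\chi^\mu(\rho)}{C_\mu(N)},\qquad\rho\in\fS_d.
\end{equation}
To interpret this definition we use two standard facts.
\begin{itemize}
\item[(a)] Fill the diagram of $\mu$ with $1,\dots,d$, row by row. In $\bC[\fS_d]$, let $R$ be the sum of the permutations preserving each row, and $S$ the signed sum of those preserving each column. Then $\bC[\fS_d]RS$ is the irreducible module with character $\chi^\mu$, and every irreducible module arises in this way from exactly one $\mu$ \cite[Theorem 4.3]{FH}.
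\item[(b)] In any representation of $\fS_d$, the element $\frac{\chi^\mu(\id)}{d!}\sum_\rho\chi^\mu(\rho^{-1})\rho$ acts as the projection onto the $\mu$-isotypic component \cite[\S2.4]{FH}.
\end{itemize}

\begin{lem}\label{lem:inverse}
The operator $G$ is invertible, and $G^{-1}=\sum_{\rho\in\fS_d}\Wg_N(\rho^{-1})P_\rho$.
\end{lem}

\begin{proof}
We first check that the central element $\Omega_d=\sum_\tau N^{\kappa(\tau)}\tau$ acts on the module in (a) as the scalar $C_\mu(N)$, or equivalently that $R\,\Omega_d\,S=C_\mu(N)RS$. This is clear for $d=1$, and we proceed by induction. A permutation of $[d]$ arises uniquely from one of $[d-1]$ by adding $d$ either as a new cycle or just after a letter $r$ in an existing cycle. Hence
\[
\Omega_d=\Omega_{d-1}(N+J),\qquad J=\sum_{r<d}(r\ d).
\]
Let $d$ occupy the box $(u,v)$. Then $R\,(r\ d)\,S$ equals $RS$ for the $v-1$ letters $r$ in the row of $d$, and $-RS$ for the $u-1$ letters in its column. It vanishes for any other $r$: such an $r$ lies in a higher row, which meets the column of $d$ in a letter $s$, and
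\[
R\,(r\ d)\,S=R\,(r\ s)(r\ d)\,S=R\,(r\ d)(d\ s)\,S=-R\,(r\ d)\,S.
\]
Thus $R(N+J)S=(N+v-u)RS$. Let $\mu',R',S'$ belong to the tableau with $d$ removed. Decomposing into cosets shows that $R\in\bC[\fS_d]R'$ and $S\in S'\bC[\fS_d]$. Also $J$ commutes with $\fS_{d-1}$, hence with $S'$. The induction hypothesis $R'\Omega_{d-1}S'=C_{\mu'}(N)R'S'$ therefore gives
\[
R\,\Omega_d\,S=C_{\mu'}(N)\,R(N+J)S=C_\mu(N)RS.
\]

Consequently $G=\sum_\mu C_\mu(N)Z_\mu$, where the $Z_\mu$ are the isotypic projections of $(\bC^N)^{\otimes d}$. By (b),
\[
\Tr Z_\mu=\frac{\chi^\mu(\id)}{d!}\,\chi^\mu(\Omega_d)=\frac{\chi^\mu(\id)^2}{d!}\,C_\mu(N),
\]
so $Z_\mu=0$ whenever $C_\mu(N)=0$. Hence $G$ has the inverse $\sum_{C_\mu(N)\ne0}C_\mu(N)^{-1}Z_\mu$, which is the stated operator by (b) and \eqref{eq:Wg}.
\end{proof}

Multiplying the formulae of the two lemmas and putting $\sigma=\tau\rho$ gives $T=\sum_{\sigma,\tau}\Wg_N(\sigma^{-1}\tau)\Tr_\tau(\lambda)P_\sigma$. We take the trace against $X_1\otimes\cdots\otimes X_d$ and use \eqref{eq:cycles} to obtain, for any $N\times N$ matrices $X_1,\dots,X_d$,
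\begin{equation}\label{eq:master}
\bE\left[\prod_{r=1}^d\Tr(HX_r)\right]=\sum_{\sigma,\tau\in\fS_d}\Tr_\sigma(X_1,\dots,X_d)\,\Wg_N(\sigma^{-1}\tau)\Tr_\tau(\lambda).
\end{equation}

\subsection{The moment formula}

\begin{thm}[{Matsumoto--McSwiggen \cite[Theorem 2.3]{MM}}]\label{thm:main}
Let $m,n\ge1$ and $p,q\ge0$ be integers, let $\lambda\in\bR^{mn}$, and let $H$ be as in \eqref{eq:H}. For all $\bm i,\bm k\in[m]^p$ and $\bm j,\bm l\in[n]^q$,
\begin{multline}\label{eq:main}
\bE\left[\prod_{\alpha=1}^p\pi_1(H)_{i_\alpha,k_\alpha}\cdot\prod_{\beta=1}^q\pi_2(H)_{j_\beta,l_\beta}\right]\\
=\sum_{\sigma,\tau\in\fS_{p+q}}\delta_{\pr_1(\sigma)}(\bm i,\bm k)\,\delta_{\pr_2(\sigma)}(\bm j,\bm l)\,m^{\kappa_1(\sigma)}n^{\kappa_2(\sigma)}\Wg_{mn}(\sigma^{-1}\tau)\Tr_\tau(\lambda).
\end{multline}
\end{thm}

\subsection{An example}

Let $m\ge2$, $p=2$, $q=0$, $\bm i=(1,2)$ and $\bm k=(2,1)$. Only $\sigma=(1\ 2)$ contributes to \eqref{eq:main}, and it has $\kappa_1(\sigma)=0$ and $\kappa_2(\sigma)=1$. With $N=mn$, definition \eqref{eq:Wg} gives $\Wg_N(\id)=1/(N^2-1)$ and $\Wg_N((1\ 2))=-1/(N(N^2-1))$. Therefore
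\[
\bE\,|\pi_1(H)_{1,2}|^2=\frac{N\sum_a\lambda_a^2-\big(\sum_a\lambda_a\big)^2}{m(N^2-1)},
\]
which vanishes exactly when $H$ is a scalar matrix.

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof}

Both sides equal $1$ if $p=q=0$, so let $d=p+q\ge1$. By \eqref{eq:marginals}, the desired moment is the left side of \eqref{eq:master} for $X_r=A_r\otimes B_r$, where
\begin{align*}
(A_1,\dots,A_d)&=(E_{k_1i_1},\dots,E_{k_pi_p},I_m,\dots,I_m),\\
(B_1,\dots,B_d)&=(I_n,\dots,I_n,E_{l_1j_1},\dots,E_{l_qj_q}).
\end{align*}
Products and traces of tensor products are computed factor by factor, so
\[
\Tr_\sigma(X_1,\dots,X_d)=\Tr_\sigma(A_1,\dots,A_d)\,\Tr_\sigma(B_1,\dots,B_d).
\]
In the first factor, each of the $\kappa_1(\sigma)$ cycles disjoint from $D_1$ contributes $\Tr I_m=m$. In every other cycle we may delete the identity matrices from the product, and this deletion is the definition of $\pr_1(\sigma)$. By \eqref{eq:units},
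\begin{align*}
\Tr_\sigma(A_1,\dots,A_d)&=m^{\kappa_1(\sigma)}\Tr_{\pr_1(\sigma)}(E_{k_1i_1},\dots,E_{k_pi_p})\\
&=m^{\kappa_1(\sigma)}\delta_{\pr_1(\sigma)}(\bm i,\bm k).
\end{align*}
For the same reason $\Tr_\sigma(B_1,\dots,B_d)=n^{\kappa_2(\sigma)}\delta_{\pr_2(\sigma)}(\bm j,\bm l)$. Substituting into \eqref{eq:master} gives \eqref{eq:main}. \qed

\subsection{Any number of distinguishable particles}

Let $\bC^N=\bC^{n_1}\otimes\cdots\otimes\bC^{n_k}$, and let $\pi_s$ be the partial trace over all factors but the $s$th. Given integers $p_1,\dots,p_k\ge0$ with sum $d$, divide $[d]$ into consecutive blocks $D_1,\dots,D_k$ of these sizes, and define $\kappa_s$ and $\pr_s$ as in \S\ref{subsec:notation}.

\begin{thm}[{\cite[Theorem 2.5]{MM}}]\label{thm:multi}
For $H$ as in \eqref{eq:H} and $\bm i^{(s)},\bm j^{(s)}\in[n_s]^{p_s}$,
\begin{multline*}
\bE\left[\prod_{s=1}^k\prod_{\alpha=1}^{p_s}\pi_s(H)_{i^{(s)}_\alpha,j^{(s)}_\alpha}\right]\\
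=\sum_{\sigma,\tau\in\fS_d}\Wg_N(\sigma^{-1}\tau)\Tr_\tau(\lambda)\prod_{s=1}^kn_s^{\kappa_s(\sigma)}\,\delta_{\pr_s(\sigma)}(\bm i^{(s)},\bm j^{(s)}).
\end{multline*}
\end{thm}

\begin{proof}
If $r$ is the $\alpha$th letter of $D_s$, let $X_r$ be the tensor product with $E_{j^{(s)}_\alpha i^{(s)}_\alpha}$ in position $s$ and identities elsewhere. Then $\Tr_\sigma(X_1,\dots,X_d)$ splits into $k$ factors. Deleting identities as in \S\ref{subsec:proof} shows that the $s$th factor is $n_s^{\kappa_s(\sigma)}\delta_{\pr_s(\sigma)}(\bm i^{(s)},\bm j^{(s)})$. Now apply \eqref{eq:master}.
\end{proof}

\section{Bosons and fermions}\label{sec:bf}

The formulae for $k$ indistinguishable particles also follow from \eqref{eq:master}. The reduction is that of \cite[\S3]{MM}, which we carry out for both kinds of particle at once.

Let $n,k\ge1$, with $k\le n$ for fermions. Let $\mathcal L$ be the set of vectors $\alpha$ with coordinate sum $k$, taken in $\mathbb Z_{\ge0}^n$ for bosons and in $\{0,1\}^n$ for fermions. Put $N=|\mathcal L|$ and index the coordinates of $\bC^N$ by $\mathcal L$. For a word $\bm a$ in the alphabet $[n]$, let $\tab(\bm a)\in\mathbb Z_{\ge0}^n$ list the multiplicities of its letters. If these letters are distinct, let $\sgn(\bm a)$ be the sign of the permutation that sorts them. The standard isometry $V$ of $\bC^N$ onto the symmetric or antisymmetric tensors in $(\bC^n)^{\otimes k}$ has $V_{\bm a,\alpha}=0$ unless $\tab(\bm a)=\alpha$, in which case
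\[
V_{\bm a,\alpha}=\sqrt{\alpha!/k!}\quad\text{(bosons)},\qquad V_{\bm a,\alpha}=\sgn(\bm a)/\sqrt{k!}\quad\text{(fermions)}.
\]
Here $\alpha!=\prod_i\alpha_i!$. The single-particle marginal is $\pi(H)=\pi_1(VHV^\dagger)$.

Let $\Gamma(i,j)$ be the set of $\gamma\in\mathbb Z_{\ge0}^n$ such that $\gamma+e_i$ and $\gamma+e_j$ both lie in $\mathcal L$, and put
\[
w_i(\gamma)=\sqrt{\gamma_i+1}\quad\text{(bosons)},\qquad w_i(\gamma)=(-1)^{\gamma_1+\cdots+\gamma_{i-1}}\quad\text{(fermions)}.
\]

\begin{thm}[{\cite[Theorems 3.2 and 3.4]{MM}}]\label{thm:bf}
In either case, for $H$ as in \eqref{eq:H} and $\bm i,\bm j\in[n]^p$,
\[
\bE\left[\prod_{s=1}^p\pi(H)_{i_s,j_s}\right]=\sum_{\sigma,\tau\in\fS_p}\Wg_N(\sigma^{-1}\tau)\Tr_\tau(\lambda)\,\Delta_\sigma(\bm i,\bm j),
\]
where, with each $\gamma^{(s)}$ running over $\Gamma(i_s,j_s)$,
\begin{multline*}
\Delta_\sigma(\bm i,\bm j)=\frac1{k^p}\sum_{\gamma^{(1)},\dots,\gamma^{(p)}}\left(\prod_{s=1}^pw_{i_s}(\gamma^{(s)})\,w_{j_s}(\gamma^{(s)})\right)\\
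\times\delta_\sigma\big((\gamma^{(s)}+e_{i_s})_{s=1}^p,\,(\gamma^{(s)}+e_{j_s})_{s=1}^p\big).
\end{multline*}
\end{thm}

\begin{proof}
In the sum $\pi(H)_{i,j}=\sum_{\bm l\in[n]^{k-1}}(VHV^\dagger)_{(i,\bm l),(j,\bm l)}$, only words with $\gamma=\tab(\bm l)\in\Gamma(i,j)$ contribute. There are $(k-1)!/\gamma!$ words for each such $\gamma$, and each contributes
\[
\frac{\gamma!}{k!}\,w_i(\gamma)\,w_j(\gamma)\,H_{\gamma+e_i,\gamma+e_j}.
\]
For bosons this holds because $(\gamma+e_i)!=(\gamma_i+1)\gamma!$. For fermions it holds because $\gamma!=1$ and $\sgn(i,\bm l)=w_i(\gamma)\sgn(\bm l)$. Hence $\pi(H)_{i,j}=\Tr(HY_{ij})$, where
\[
Y_{ij}=\frac1k\sum_{\gamma\in\Gamma(i,j)}w_i(\gamma)\,w_j(\gamma)\,E_{\gamma+e_j,\gamma+e_i}.
\]
By multilinearity and \eqref{eq:units}, $\Tr_\sigma(Y_{i_1j_1},\dots,Y_{i_pj_p})=\Delta_\sigma(\bm i,\bm j)$, so \eqref{eq:master} gives the result.
\end{proof}

\end{document}
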